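# Cooperative Tree Search in Dynamic Environments: Regret with an Optimal Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—For $T$ iterations on trees of branching factor $K$ and depth $D$, Nguyen et al. bound the root regret of a decentralized sliding-window search by $O(KD\sqrt{\Upsilon\log T/T})$. Their number of breakpoints $\Upsilon$ must be known, and it includes the changes caused by teammates. We give a different search rule for $M$ agents, for which $\Upsilon$ is unknown and counts only changes of the environment. We assume that the environment is oblivious, that the scores are aligned with a common potential, and that nonzero potential differences are at least an unknown $\Delta$. The agents share a random seed and can broadcast. The cumulative regret against best responses is then at most $100\sqrt{MK^D(\Upsilon+1)T}$, plus $\Upsilon+1$ times a polynomial in $MK^D$, $1/\Delta$ and $\log T$. The leading term contains neither a logarithm nor a gap, and for $\Upsilon\ge2$ it is minimax optimal up to an absolute constant. With finitely many breakpoints, the failure probability is $O(T^{-1/2})$. For a common score and a known horizon, a second rule needs no separation and attains a leading term of the same order for the regret in excess of a chosen tolerance.

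**Index Terms**—Monte-Carlo Tree Search, Multi-Agent Systems, Non-Stationary Bandits, Potential Games, Dynamic Regret

## 1 Introduction

When several robots collect data together, the value of a path changes for two reasons: the environment moves, and the other robots revise their paths. Decentralized Monte Carlo Tree Search (MCTS) handles both by forgetting old samples, either with a discount factor [2] or with a sliding window (SW-MCTS) [1].

The main guarantee for SW-MCTS is Theorem 1 of Nguyen et al. [1]. It states that the regret at the root is $O(KD\sqrt{\mathbb E[\Upsilon_T]\log T/T})$ and that the failure probability tends to zero. Here $\Upsilon_T$ counts all changes of the leaf distributions, and it is assumed to be known and bounded. The changes made by teammates are produced by the algorithm itself, so this hypothesis assumes part of the convergence that one would like to prove. The bound also hides instance-dependent constants.

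In this paper we analyze the whole team at once. Throughout, the environment is oblivious and the scores are aligned with a common potential, as the marginal contributions of [1] are. Our contributions are the following.

- We give a search rule that needs no knowledge of the breakpoints, the gaps or the horizon. If nonzero potential differences are bounded away from zero, its cumulative regret has leading term $100\sqrt{MK^D(\Upsilon_T+1)T}$, where $\Upsilon_T$ counts only environmental changes. The remainder is polynomial in the number of agents (Theorem 1).
- When there are finitely many breakpoints, we prove that the team settles on an equilibrium almost surely, and we give rates for the failure probability (Theorem 1).
- For a common score and a known horizon, we remove the separation assumption. The regret in excess of a tolerance $\theta$ has a leading term of the same order, and a remainder of order $(\Upsilon_T+1)MK^D\theta^{-2}\log^2T$ (Theorem 2).
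- We prove that the leading term is minimax optimal up to an absolute constant, jointly in $M$, $K^D$, $T$ and $\Upsilon_T\ge2$ (Theorem 3).

These results concern new search rules, not SW-MCTS. As in [1], each agent is compared with the best leaf of its own tree, not with the team optimum.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithms, Section 5 states the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Background and Related Work

The analyses in [1], [2] combine the tree induction of Kocsis and Szepesvári [3] with the switching-bandit bounds of Garivier and Moulines [4]. For a single agent, the number of changes need not be known. With $A$ arms and $\Gamma$ stationary segments, Auer, Gajane and Ortner [5] obtain regret $O(\sqrt{A\Gamma T\log T})$, and Suk and Kpotufe [6] count only significant changes. These bounds need no gap. They apply to a team with a common score if every joint plan is treated as an arm, but then $A=K^{DM}$.

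Aligned scores define a potential game [7], and our regret is the Nash regret of the plans actually rolled out. For stationary potential games, Song, Mei and Bai [8] find an $\varepsilon$-equilibrium with $\widetilde O(\varepsilon^{-3})$ samples, and Dong, Wang and Yu [9] obtain Nash regret $O(T^{4/5})$.

The closest work on changing games is that of Jiang et al. [10]. Their rates are $T^{3/4}$ at best, and $T^{4/5}$ for potential games with a known variation budget. They identify the main obstacle: while one agent tests a nearly tied action, another agent may be far from its best response. The bounds in [8]–[10] need no gap and no tolerance, so ours do not subsume them. We know of no earlier bound for changing games that is polynomial in $M$ and has a leading term optimal up to an absolute constant.

Several of our ingredients are known. Random experiments around a baseline plan appear in Marden et al. [11], and counting improvements through the potential is used in [8]. Random re-tests at a decreasing rate appear in [5], [6]. Tests that stop as soon as a cumulative sum turns negative go back to Page [12]. Local benchmarks and local search in online learning are studied in [13]–[15], and regret in excess of a tolerance in [16]. Our lower bound combines the hidden-window argument of [4] with the syndrome of a Hamming code [17]. The new step is to test deviations of several moves at a lower rate, chosen so that they pay for the obstacle of [10].

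## 3 System Model and Problem Definition

### 3.1 Basic Assumptions

Each of $M$ agents has a tree of depth at most $D$, with at most $K\ge2$ children per node. We encode a path by a word in $\{1,\dots,K\}^D$. Each letter selects a child, modulo the number of children, and letters after a leaf are ignored. A *plan* is an $M$-tuple of words.

At iteration $t$ the team rolls out one plan $x_t$, and agent $m$ observes a score $F_{m,t}\in[0,1]$. Given everything that precedes the rollout, this score has mean $\mu_{m,t}(x_t)$. Each agent is thus scored against the paths that its teammates actually roll out. The agents share a random seed and can broadcast short messages between iterations.

**Assumption 1.** (Oblivious environment) The functions $\mu_{m,t}$ are fixed in advance.

**Assumption 2.** (Aligned scores) There are potentials $\Phi_t$ such that
$$\mu_{m,t}(y)-\mu_{m,t}(x)=\Phi_t(y)-\Phi_t(x)$$
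whenever $x$ and $y$ differ only in the word of agent $m$.

Let $\Lambda\ge1$ bound $\max\Phi_t-\min\Phi_t$ for all $t$. One can always take $\Lambda=M$. The marginal contributions in Eq. (3) of [1] satisfy Assumption 2, with the normalized team utility as potential and $\Lambda=1$.

A *breakpoint* is an iteration $t\ge2$ with $\Phi_t\ne\Phi_{t-1}$. A teammate's change of path is not a breakpoint. The $\Upsilon_T$ breakpoints up to time $T$ cut the horizon into $\Gamma=\Upsilon_T+1$ *segments*, of lengths $T_1,\dots,T_\Gamma$.

### 3.2 Problem Formulation

A *move* $\alpha$ belongs to one agent, its *owner*, and rewrites that agent's word. By default the moves are "agent $m$ adopts word $w$", so their number is
$$N=MK^D.$$
The upper bounds hold for any set of $N$ moves such that every plan is left unchanged by some move. The *gap* of a plan is
$$g_t(x)=\max_\alpha\Phi_t(\alpha x)-\Phi_t(x)\in[0,1].$$
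With the default moves, $g_t(x)=0$ means that every agent uses an optimal leaf, given the paths of the others.

**Problem 1.** Without knowing the breakpoints, minimize
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tg_t(x_t).$$

With the default moves, this controls the root regret of all agents simultaneously. Let $\bar F_m$ be the average score of agent $m$. Let $\bar\mu^*_m$ be the average over $t\le T$ of the mean score of its best leaf against the other paths in $x_t$. The score noise is a martingale difference sequence with variance at most $1/4$, so
$$\mathbb E|\bar F_m-\bar\mu_m^*|\le\frac{\mathrm{Reg}_T}{T}+\frac1{2\sqrt T}.\tag{1}$$

We write
$$\ell_t=\ln(3t),\qquad \ell=\ell_T,\qquad S_T=\sum_{i=1}^\Gamma\sqrt{NT_i}\le\sqrt{N\Gamma T}.$$
The letter $c$ denotes absolute constants, which may change from line to line.

## 4 The Two-Move Monte Carlo Search Algorithm

### 4.1 Algorithm Overview

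Two-Move Monte Carlo Search (TMCS) keeps an *incumbent* $z_t$, which is the plan it recommends at iteration $t$. It occasionally runs a *trial* of a nearby target plan. If the trial is accepted, the target becomes the incumbent and a new *epoch* begins at the next iteration. The *age* $a_t\ge1$ is the position of iteration $t$ within its epoch. Put
$$n(a)=\lceil(a/N)^{1/4}\rceil.$$

**Algorithm 1** TMCS

```
Input: a set of N moves, an initial plan z
1: a ← 0
2: for t = 1, 2, ... do
3:     a ← a + 1;  n ← n(a)
4:     choose one of three exclusive options:
           with probability 1/(4n²), start a one-move trial
           with probability 1/(4n³), start a two-move trial
           otherwise, start nothing
       (a new trial aborts any running trial)
5:     if a trial is running, perform one step of it; else roll out z
6:     if the trial is accepted, set z ← its target and a ← 0
7: end for
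```

### 4.2 One-Move and Two-Move Trials

A *comparison* of $v$ with $\alpha v$ takes one iteration. A fair sign $\sigma$ is drawn, and the team rolls out $\alpha v$ if $\sigma=1$ and $v$ otherwise. The owner of $\alpha$ observes its score $F$ and draws $\xi\in\{-1,1\}$ with mean $\sigma(2F-1)$. By Assumption 2, the conditional mean of $\xi$ before the comparison is $\Phi_t(\alpha v)-\Phi_t(v)$.

A trial that starts at iteration $s$ keeps the value $n=n(a_s)$ throughout. Let $C_k$ be the sum of its first $k$ outcomes $\xi$.

- A **one-move trial** draws a uniform move $\alpha$ and repeatedly compares $z$ with the target $\alpha z$. It is accepted as soon as $C_k\ge\sqrt{8k\ell_s}$. Otherwise it ends when $C_k=-1$ or $k=n$.
- A **two-move trial** draws independent uniform moves $\alpha,\beta$ and has target $\beta\alpha z$. At each of $n$ steps, a fair coin decides whether to compare $z$ with $\alpha z$, or $\alpha z$ with $\beta\alpha z$. The outcome has mean $(\Phi_t(\beta\alpha z)-\Phi_t(z))/2$. The trial is accepted if $C_n\ge\sqrt{8n\ell_s}$.

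The rates are chosen as follows. A one-move trial loses $O(1)$ potential in expectation, and it confirms a gain $u$ with probability proportional to $u$. The regret incurred while waiting is therefore of order $Nn^2\approx\sqrt{Na}$, whatever $u$ is.

A tied target can, however, be rolled out for many iterations while a teammate has a large gap. This is possible only if two moves improve on $z$. Two-move trials are frequent enough to detect this, and rare enough that we can charge regret 1 to each of their steps.

### 4.3 Search with a Tolerance

**Algorithm 2** applies when all agents observe the same score, with mean $\Phi_t(x_t)\in[0,1]$. Its inputs are $T$ and a tolerance $\theta\in(0,1]$. Set
$$\kappa=\theta/5,\qquad h=\lceil3\ell/\kappa\rceil,\qquad n_\theta=\lceil4h/\kappa\rceil,\qquad k_0=\lceil400Nh\ell\rceil.$$

A *test* with margin $\eta$ and parameter $\gamma\le1/2$ draws $j\ge1$ with probability $(1-\gamma)\gamma^{j-1}$. Its target $y$ is obtained by applying $j$ independent uniform moves to $z$. Each step rolls out $y$ or $z$ according to a fair sign $\sigma$, and draws $\xi\in\{-1,1\}$ with mean $(\sigma(2F-1)-\eta)/2$. The test is accepted when the sum of its outcomes reaches $h$. Otherwise it ends when the sum reaches $-1$, or after $n_\theta$ steps.

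An epoch consists of *rounds* $k=1,2,\dots$.

- A *search round*, $k\le k_0$, is one test with $\eta=2\kappa$ and $\gamma=1/2$.
- A *monitoring round*, $k>k_0$, uses $\rho_k=\min\{1/(2h),\sqrt{N/k}\}$. With probability $\rho_k$ it is one test with $\eta=4\kappa$ and $\gamma=h\rho_k$. Otherwise it is one rollout of $z$.

An acceptance makes $y$ the incumbent and starts a new epoch.

## 5 Theoretical Bounds on Performance

We proceed in three steps. We first estimate the acceptance probabilities, then bound the regret in terms of the epoch lengths, and finally show that a segment has few long epochs.

### 5.1 Upper Bounds on Trials and Epochs

The analysis of TMCS uses one more assumption.

**Assumption 3.** (Separation) There is $\Delta\in(0,1]$ such that each difference $\Phi_t(\beta\alpha x)-\Phi_t(x)$ is either zero or at least $\Delta$ in absolute value.

Ties are allowed, and TMCS does not know $\Delta$. Since a move can leave a plan unchanged, the assumption also covers single moves. It holds automatically if there are finitely many breakpoints, as [1] assumes. It also holds with $\Delta=1/S$ if the potential is the fraction of $S$ sensors that are visited.

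Fix $T$, and put
$$n_*=\lceil128\ell/\Delta^2\rceil,\qquad a_*=Nn_*^4.$$
We use the following terms.

- Iteration $t$ is *mature* if $n(a_t)\ge n_*$. Every iteration of age at least $a_*$ is mature.
- $r_t$ is the number of iterations from $t$ to the end of its segment, including $t$.
- $q_t$ is the fraction of pairs $(\alpha,\beta)$ with $\Phi_t(\beta\alpha z_t)>\Phi_t(z_t)$. The incumbent is *stable* if $q_t=0$.
- A trial is *false* if it is accepted, the potential is constant while it runs, and its target is no better than the incumbent.
- $\mathbb P_t$ denotes probability given the first $t-1$ iterations.

Lemmas 1–4 concern TMCS under Assumptions 1–3. They are proved in Appendices A–D.

**Lemma 1.** Write $n=n(a_t)$.

(a) If $t$ is mature and $r_t\ge n_*$, then with $\mathbb P_t$-probability at least $g_t(z_t)/(16Nn^2)$, a one-move trial starts at $t$ and is accepted within $n_*$ steps.

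(b) If $t$ is mature and $r_t\ge n$, then with $\mathbb P_t$-probability at least $q_t/(16n^3)$, a two-move trial starts at $t$ and is accepted.

(c) A false trial starts at $t$ with probability at most $1/(81t^3)$.

Let $L_1,\dots,L_J$ be the lengths of the epochs, truncated at $T$, and let $W=\sum_j\sqrt{NL_j}$. The next lemma accounts for the regret of every agent, including the regret caused by the trials of its teammates.

**Lemma 2.** $\mathrm{Reg}_T\le65\,\mathbb EW+2a_*\mathbb EJ+\Gamma(n_*+\ell)$.

Bounding $W$ through the number of epochs alone would put a factor $\sqrt{\Lambda/\Delta}$ in the leading term. We avoid this by showing that an incumbent that can be improved is replaced early.

**Lemma 3.** Suppose that $t$ is mature and $z_t$ is unstable. Let $b\le r_t$ and $\bar n\ge n(a_t+b)$ be positive integers. The $\mathbb P_t$-probability of no acceptance in iterations $t,\dots,t+b-1$ is at most
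$$\exp\left(-\frac{\lfloor b/(2\bar n)\rfloor}{32N^2\bar n^2}\right).$$

**Lemma 4.** $\mathbb EJ\le3\Gamma\Lambda/\Delta$, and
$$\mathbb EW\le\left(\sqrt2+\tfrac1{60}\right)S_T+c(a_*+N^3)\,\mathbb EJ.$$

### 5.2 Upper Bounds on the Regret

We can now state the main theorem.

**Theorem 1.** Under Assumptions 1–3, TMCS satisfies, for every $T$,
$$\mathrm{Reg}_T\le100\sum_{i=1}^\Gamma\sqrt{NT_i}+c\,\Gamma\,\frac\Lambda\Delta\left(N^3+\frac{N\ell^4}{\Delta^8}\right).\tag{2}$$
With the default moves, the first term is at most $100\sqrt{MK^D(\Upsilon_T+1)T}$.

Further, suppose that there are finitely many breakpoints in all. Then almost surely the incumbent is eventually constant and has gap zero. Moreover,
$$\mathbb P(g_t(z_t)>0)=O(t^{-2}),\qquad\mathbb P(g_t(x_t)>0)=O(t^{-1/2}),$$
where the implied constants depend on the instance.

The proof is in Appendix E. We make four observations.

- **Comparison with SW-MCTS.** Fix $M,K,D,\Delta$, and let $\Gamma=O(T/\log^8T)$. By (1) and (2), every agent has root regret $O(\sqrt{\Gamma/T})$. This is smaller than the bound of [1] by a factor $\sqrt{\log T}$, with an unknown $\Gamma$ that excludes teammates. The case $M=1$ treats teammates as part of the environment, as [1] does.
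- **Random environments.** Suppose the environment is drawn in advance, independently of the planner, with fixed $\Delta$ and $\Lambda$. By Jensen's inequality, the bound holds with $\mathbb E\Gamma$ in place of $\Gamma$ and first term $100\sqrt{N\,\mathbb E[\Gamma]\,T}$.
- **Dependence on depth.** Moves that set a single letter give $N=MKD$. Suppose that every plan with gap zero for these moves maximizes $\Phi_t$. Then $\max\Phi_t-\Phi_t(x)\le(\Lambda/\Delta)g_t(x)$. Under this extra condition, the regret against the team optimum has leading term $100(\Lambda/\Delta)\sqrt{MKD\,\Gamma T}$.
- **Communication.** Trial starts, moves and coins come from the shared seed. A message is needed only to announce an acceptance or to add the two partial sums of a two-move trial. By Hölder's inequality, the expected number of messages is at most $\mathbb EJ+(N\,\mathbb EJ)^{3/4}T^{1/4}$.

The remainder in (2) is large. With a common score it can be reduced, and Assumption 3 can be dropped.

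**Theorem 2.** Suppose that Assumption 1 holds and that all agents observe the same score, with mean $\Phi_t(x_t)\in[0,1]$. For every $T$ and $\theta\in(0,1]$, Algorithm 2 with these inputs satisfies
$$\mathbb E\sum_{t=1}^T\big(g_t(x_t)-\theta\big)_+\le c\left(\sum_{i=1}^\Gamma\sqrt{NT_i}+\frac{\Gamma N\ell^2}{\theta^2}\right).\tag{3}$$
If Assumption 3 also holds and $\theta=\Delta/2$, then $\mathrm{Reg}_T$ is at most twice the right-hand side.

The proof is in Appendix F.

### 5.3 Lower Bound

**Theorem 3.** Let the $M$ trees be complete, and use the default moves. Consider instances with a noiseless common score and values in $\{0,\frac12,1\}$. The following statements hold even for centralized planners.

(a) Let $\Upsilon\ge2$ and $T\ge64N\Upsilon$. For every planner, some instance with at most $\Upsilon$ breakpoints has
$$\mathrm{Reg}_T\ge\frac1{600}\sqrt{MK^D\,\Upsilon T}.$$

(b) Suppose that a planner does not use $T$ and has $\mathbb P(g_t(x_t)>0)=o(t^{-1/2})$ on every instance without breakpoints. Then its worst-case regret over instances with at most two breakpoints is $\omega(\sqrt T)$.

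The proof is in Appendix G. These instances have $\Delta=1/2$ and $\Lambda=1$, so the leading term of (2) is optimal up to an absolute constant. The same is true of (3) for $\theta\le1/4$, because every nonzero gap is at least $1/2$.

Taking $M=1$ shows that the factor $KD$ in [1] cannot hold with an absolute constant, uniformly over the positions of the breakpoints. Part (b) shows that the failure rate $t^{-1/2}$ cannot be improved while the worst-case regret stays of order $\sqrt T$.

## 6 Conclusions

With aligned and separated scores in an oblivious environment, a team can track best responses at the leading-order cost of one agent with $MK^D$ leaves. This requires no knowledge of the breakpoints and no hypothesis on how often teammates change their paths.

We do not claim that the remainders in (2) and (3) are optimal, and we have not evaluated the algorithms numerically. It remains open whether the remainder of Theorem 2 can be attained with private scores and an unknown separation.

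## Appendix A: Proof of Lemma 1

Let $C_k$ be a walk from 0 with independent $\pm1$ steps of mean $\delta$. Hoeffding's inequality bounds each of $\mathbb P(C_k-k\delta\ge v)$ and $\mathbb P(C_k-k\delta\le-v)$ by $e^{-v^2/(2k)}$, for $v\ge0$.

The ballot theorem [18, Ch. III] states that, given $C_k=j>0$, the sums $C_1,\dots,C_k$ are all positive with probability $j/k$. Hence, for $v>0$,
$$\mathbb P(C_1,\dots,C_k>0,\ C_k\ge kv)=\mathbb E\left[\frac{C_k}k\,\mathbb I_{\{C_k\ge kv\}}\right]\ge\delta-v.\tag{4}$$

While the potential is constant, the outcomes of a trial form such a walk. Indeed, they take values $\pm1$ and have a constant conditional mean. For the same reason they are independent of the draws that start later trials.

While a trial with length parameter $n$ runs, each later iteration aborts it with probability at most $1/(2n^2)$. So the probability that no aborting draw occurs during its $n$ iterations is at least $1/2$.

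(a) Let $u=g_t(z_t)>0$, so that $u\ge\Delta$. A trial of a best move starts with probability at least $1/(4Nn^2)$. Apply (4) with $k=n_*\le n$ and $v=\Delta/2$. Since $n_*\Delta/2\ge\sqrt{8n_*\ell}$, the trial, if not aborted, is accepted within $n_*$ steps with probability at least $u-\Delta/2\ge u/2$. Multiplying the three probabilities gives the claim.

(b) A trial of an improving pair starts with probability $q_t/(4n^3)$. Its steps have mean at least $\Delta/2$. As $n\ge n_*$, its threshold is at most $n\Delta/4$. By Hoeffding's inequality, it misses the threshold with probability at most $e^{-n\Delta^2/32}<1/2$. Multiplying again gives the claim.

(c) The steps of a false trial have nonpositive mean. The threshold is exceeded at a given step with probability at most $e^{-4\ell_t}=(3t)^{-4}$. There are at most $n(a_t)\le t$ steps. ∎

## Appendix B: Proof of Lemma 2

Write $n=n(a_t)$, and let $A_t$ be the event that a trial starts at $t$ and is accepted by time $T$. We have $n^{-2}\le\sqrt{N/a_t}$ always, and $Nn^2\le4\sqrt{Na_t}$ at mature iterations. Each epoch contains at most one acceptance. Therefore
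$$\sum_{t\le T}\frac1{n(a_t)^2}\le2W,\qquad\mathbb E\sum_{t\text{ mature}}Nn(a_t)^2\,\mathbb P_t(A_t)\le4\,\mathbb EW.\tag{5}$$

We charge $g_t(z_t)$ to every iteration. The regret of each rollout of another plan is charged to the iteration at which its trial started.

*The incumbent.* Immature iterations contribute at most $a_*J$. Iterations with $r_t<n_*$ contribute at most $\Gamma n_*$. At every other iteration, Lemma 1(a) bounds $g_t(z_t)$ by $16Nn^2$ times the probability that a one-move trial realizes $A_t$.

*Two-move trials.* The expected charge to $t$ is at most $n/(4n^3)=1/(4n^2)$.

*One-move trials.* The expected charge to $t$ is always at most $n/(4n^2)=1/(4n)$. Immature iterations thus contribute at most $a_*J$. Iterations with $r_t<n$ contribute at most $\sum_t1/(4r_t)\le\Gamma\ell$.

It remains to consider a mature $t$ with $r_t\ge n$. The potential $\Phi$ is then constant during the trial. Let $y=\alpha z_t$ and $u=\Phi(y)-\Phi(z_t)$. There are two cases.

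- No move $\beta$ has $\Phi(\beta y)>\Phi(z_t)$. Then $u\le0$ and $g_t(y)\le|u|$. If $u<0$, the trial stops when its sum reaches $-1$, so by Wald's identity its expected length is at most $1/|u|$. Its expected charge is at most 1.
- Some move $\beta$ has $\Phi(\beta y)>\Phi(z_t)$. The charge is at most $n$, and the fraction of such $\alpha$ is at most $Nq_t$.

The expected charge to $t$ is therefore at most
$$\frac{1+nNq_t}{4n^2}=\frac1{4n^2}+4Nn^2\cdot\frac{q_t}{16n^3}.$$
By Lemma 1(b), the last fraction is at most the probability that a two-move trial realizes $A_t$.

Adding all the charges gives
$$\mathrm{Reg}_T\le\mathbb E\sum_{t\le T}\frac1{2n(a_t)^2}+16\,\mathbb E\sum_{t\text{ mature}}Nn(a_t)^2\,\mathbb P_t(A_t)+2a_*\mathbb EJ+\Gamma(n_*+\ell).$$
The lemma follows from (5). ∎

## Appendix C: Proof of Lemma 3

Take $\lfloor b/(2\bar n)\rfloor$ consecutive blocks of $2\bar n$ iterations, starting at $t$. Condition on any history in which the epoch reaches the start of a block. Let $\pi$ be the conditional probability that this block contains no acceptance.

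Each of the first $\bar n$ iterations of the block belongs to the epoch with probability at least $\pi$. Such an iteration is mature, and the fraction of improving pairs is at least $N^{-2}$. By Lemma 1(b), with conditional probability at least $1/(16N^2\bar n^3)$ it starts a trial that is accepted inside the block.

These $\bar n$ events are disjoint, since each names the trial that ends the epoch. Hence
$$1-\pi\ge\frac{\pi}{16N^2\bar n^2}.$$
Since $1/(1+v)\le e^{-v/2}$ for $0\le v\le1$, we get $\pi\le\exp(-1/(32N^2\bar n^2))$. Multiplying over the blocks proves the lemma. ∎

## Appendix D: Proof of Lemma 4

Call an epoch a *boundary* epoch if it contains the last iteration of a segment. There are at most $\Gamma$ of these. Every other epoch is *interior*: it lies in one segment and ends with an acceptance. This acceptance is either false or raises the potential of the incumbent by at least $\Delta$. In the second case we call the epoch *improving*.

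Let $B$ be the number of interior epochs that end with a false trial. Lemma 1(c) gives $\mathbb EB\le1/60$.

The interior epochs of a segment are consecutive. A run of consecutive improving epochs has length at most $\Lambda/\Delta$, and there are at most $\Gamma+B$ such runs. Thus
$$J\le(\Gamma+B)(1+\Lambda/\Delta),$$
which gives $\mathbb EJ\le3\Gamma\Lambda/\Delta$.

We now bound the contribution of each type of epoch to $W$. Each segment meets at most two boundary epochs. Cutting these epochs at the segment ends and using subadditivity and concavity of the square root, we see that they contribute at most $\sqrt2\,S_T$. The false epochs contribute at most $B\sqrt{NT}\le BS_T$.

An improving epoch starts with an unstable incumbent. Condition on the past at the start of any epoch with an unstable incumbent, and let $L$ be its length within the current segment. Fix an integer $a\ge a_*$. If fewer than $2a$ iterations of the segment remain, then $L<2a$. Otherwise apply Lemma 3 at age $a$, with $b=a$ and $\bar n=n(2a)$. We have $\bar n^3\le14(a/N)^{3/4}$ and $\lfloor a/(2\bar n)\rfloor\ge a/(4\bar n)$. In both cases,
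$$\mathbb P(L\ge2a)\le\exp\left(-\frac{(a/N^5)^{1/4}}{2000}\right).$$
With $a_0=\max\{a_*,N^5\}$, this yields
$$\mathbb E\sqrt{NL}\le\sqrt{2Na_0}+\sum_{k\ge0}\sqrt{2^{k+2}Na_0}\;e^{-2^{k/4}/2000}\le c\sqrt{Na_0}\le c(a_*+N^3).$$
Summing this conditional bound over the epochs shows that the improving epochs contribute at most $c(a_*+N^3)\,\mathbb EJ$ in expectation. ∎

## Appendix E: Proof of Theorem 1

Substitute Lemma 4 into Lemma 2. Since $65(\sqrt2+1/60)<100$ and $a_*\le cN\ell^4/\Delta^8$, this gives (2).

Now suppose that $\Phi_s=\Phi$ for all $s\ge t_0$. Let $t$ be large, take $T=t$, and put $H=\lfloor\Lambda/\Delta\rfloor$. In the rest of this proof, implied constants depend on the instance.

*The incumbent.* A trial lasts at most $n(t)=O(t^{1/4})$ steps. So every trial that runs during $(t/4,t]$ starts after $t/8>t_0$. By Lemma 1(c), with probability $1-O(t^{-2})$ none of these trials is false. In that case $(t/4,t]$ contains at most $H$ acceptances, and none of them replaces a stable incumbent.

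Fix $H+1$ disjoint intervals of $2b$ iterations inside $(t/4,t/2]$, with $b=\lfloor t/(10(H+1))\rfloor$. One of them contains no acceptance. Suppose that the incumbent is unstable throughout $(t/4,t/2]$. The second half of that interval then starts at an age greater than $b$, which is mature because $a_*=O(\log^4t)$, and it contains no acceptance. By Lemma 3 with $\bar n=n(t)$, and a union bound over the intervals, this has probability $\exp(-\Omega(t^{1/4}))$.

Hence, with probability $1-O(t^{-2})$, the incumbent is stable at some time in $(t/4,t/2]$ and no acceptance occurs from then until $t$. A stable incumbent has gap zero, which proves the first failure bound. The Borel–Cantelli lemma gives the almost sure statement.

*The rollout.* On the event just described, $g_t(x_t)>0$ requires a trial that is running at $t$. It started at some $s\in(t-n(t),t]$, with $z_s$ stable and $a_s\ge t/4$. These two conditions are determined before iteration $s$.

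For each such $s$, a two-move trial starts with probability $O(t^{-3/4})$. Summing over $s$ gives $O(t^{-1/2})$.

A one-move trial starts with probability $O(t^{-1/2})$. As $z_s$ is stable, its target $y$ satisfies $g_t(y)\le\Phi(z_s)-\Phi(y)$. So a positive gap forces the mean of its steps to be at most $-\Delta$. To be running at $t$, the trial needs $C_{t-s}\ge0$, which has probability at most $e^{-(t-s)\Delta^2/2}$. Summing over $s$ again gives $O(t^{-1/2})$. ∎

## Appendix F: Proof of Theorem 2

**Step 1: a single test.** Let the potential be constant, and write $u=u(y)=\Phi(y)-\Phi(z)$. The steps have mean $\delta=(u-\eta)/2$. Put $\lambda=(1-\delta)/(1+\delta)$, and let $\tau$ be the time at which the uncapped walk reaches $-1$ or $h$.

By the gambler's ruin formula [18, Ch. XIV], the walk reaches $h$ first with probability
$$A=\frac1{1+\lambda+\dots+\lambda^h}.$$
Wald's identity gives $\delta\,\mathbb E\tau=(h+1)A-1$. There are three cases.

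- If $\delta>0$, then $A=1-\lambda+\lambda^{h+1}A\le2\delta+1/(h+1)$.
- If $\delta<0$, then $1\ge(h+1)A\ge\lambda^{-h}\ge1-2h|\delta|$.
- If $\delta=0$, then $A=1/(h+1)$ and $\mathbb E\tau=h$.

We obtain four facts.

(i) The expected length of the test is at most $4h$. If $u<0$, it is also at most $1/|\delta|\le2/|u|$.

(ii) If $u\le\eta-\kappa$, the acceptance probability is at most $\lambda^{-h}\le e^{-\kappa h}\le(3T)^{-3}$.

(iii) If $u\ge3\kappa$, the acceptance probability is at most $2\delta_++1/h\le u$.

(iv) If $u\ge\eta+\kappa$, the acceptance probability is at least $u/20$. Indeed, (4) with $k=n_\theta$ and $v=\kappa/4$ gives the lower bound $\delta-\kappa/4\ge\delta/2$, and $\eta\le4\kappa$ implies $\delta\ge u/10$.

Define boundary and interior epochs as in Appendix D. By (ii), the expected number of interior epochs that end with a gain of at most $\kappa$ is at most $T(3T)^{-3}$. The counting argument of Appendix D then gives $\mathbb EJ\le3\Gamma/\kappa$.

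**Step 2: the cost of a round.** Let the cost of an iteration be $(g_t(x_t)-\theta)_+$. Rounds that start at a time with $r_t<n_\theta$ occupy at most $2\Gamma n_\theta$ iterations in total. Consider any other round. The potential is constant while it runs.

Put $f(y)=u(y)\,\mathbb I_{\{u(y)\ge\theta\}}$. Let $U_j$ be the mean of $f$ after $j$ uniform moves from $z$. The mean of $f$ at the target is
$$P=(1-\gamma)\sum_{j\ge1}\gamma^{j-1}U_j.$$
We have
$$(g(z)-\theta)_+\le NU_1\le2NP,\qquad(g(y)-\theta)_+\le\sum_\beta f(\beta y)+(-u(y))_+.$$
The mean of $\sum_\beta f(\beta y)$ over the target is
$$N(1-\gamma)\sum_{j\ge1}\gamma^{j-1}U_{j+1}\le NP/\gamma.$$
By (i), the expected cost of a test is therefore at most
$$4h(2NP+NP/\gamma)+2\le8hNP/\gamma+2.$$
By (iv), the test is accepted with probability at least $P/20$.

Let $p$ be the probability that the round ends with an acceptance. A search round has expected cost at most $320hNp+2$. A monitoring round has $\gamma=h\rho_k$ and $p\ge\rho_kP/20$, so its expected cost is at most
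$$10NP+2\rho_k\le\frac{200N}{\rho_k}\,p+2\rho_k\le200\big(2hN+\sqrt{Nk}\big)p+2\sqrt{N/k}.$$

Let $k_j$ be the number of rounds of epoch $j\ge1$ that begin by time $T$, and put $W'=\sum_{j\ge1}\sqrt{Nk_j}$. Each epoch has at most one acceptance, and $hN\le k_0$. The expected total cost is thus at most
$$204\,\mathbb EW'+ck_0\,\mathbb EJ+2\Gamma n_\theta.\tag{6}$$

**Step 3: the lengths of the epochs.** As in Appendix D, boundary epochs contribute at most $\sqrt2\,S_T$ to $W'$. An interior epoch that ends in a search round contributes at most $\sqrt{Nk_0}\le k_0$. It remains to treat interior epochs that end in a monitoring round.

Condition on the start of an epoch in a segment of length $R$. Consider the run in which the current potential is kept forever. We couple it with the true run so that they agree until the segment ends.

Define $U'_j$ like $U_j$, but with $u\,\mathbb I_{\{u\ge3\kappa\}}$ in place of $f$, and put $P'=\sum_j2^{-j}U'_j$. By (iv), each search round is accepted with probability at least $P'/20$.

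If $P'\ge20\ell/k_0$, monitoring is reached with probability at most $e^{-\ell}$. The expected contribution is then at most $\sqrt{NT}e^{-\ell}\le N$.

Otherwise $P'<1/(20Nh)$. This forces $U'_1=0$, since $U_1'>0$ would give $P'\ge3\kappa/(2N)$. Consequently, for $\gamma\le1/2$,
$$\sum_j\gamma^{j-1}U'_j\le4\gamma P'.$$
By (ii) and (iii), a monitoring round $k\le T$ is accepted with probability at most
$$4h\rho_k^2P'+(3T)^{-3}\le\frac1{5k}+\frac1{27k}\le\frac1{4k}.$$

Let $\pi_k$ be the probability of reaching round $k$. Since $1-1/(4k)\ge(1-1/k)^{1/4}$, a telescoping product gives $\pi_k\le2(R/k)^{1/4}\pi_R$ for $k_0<k\le R$. An interior epoch has at most $R$ rounds. Its expected contribution is therefore at most
$$\sum_{k_0<k\le R}\sqrt{Nk}\,\frac{\pi_k}{4k}\le2\sqrt{NR}\,\pi_R.$$

If the coupled run reaches round $R$, the true epoch contains the last iteration of the segment. Only one epoch can do so. Hence the sum of $\pi_R$ over the epochs that start in this segment has expectation at most 1. Summing over the segments gives
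$$\mathbb EW'\le(\sqrt2+2)S_T+2k_0\,\mathbb EJ.$$

Insert this in (6), and use $k_0\le cN\ell^2/\theta$, $\mathbb EJ\le15\Gamma/\theta$ and $n_\theta\le c\ell/\theta^2$. This proves (3).

Under Assumption 3, every gap is zero or at least $\Delta$. So $g\le2(g-\Delta/2)_+$, which gives the last claim. ∎

## Appendix G: Proof of Theorem 3

**A partition of the plans.** We divide the plans into $Q$ classes, with $\max\{2,N/6\}\le Q\le N$, so that every class can be reached from every plan in one move. For $M=1$, each word is its own class.

For $M\ge2$, put $b=\lfloor\log_2M\rfloor$ and $d=\lfloor K^D/2\rfloor$. Label $2^b$ of the agents by the vectors $v\in\mathbb F_2^b$. Map the words of agent $v$ surjectively onto the pairs $(e_v,s_v)\in\{0,1\}\times\mathbb Z_d$. The class of a plan is
$$\Big(\sum_ve_vv,\ \sum_vs_v\Big)\in\mathbb F_2^b\times\mathbb Z_d.$$
To add $v$ to the first component, agent $v$ flips $e_v$. In the same move it can set the second component to any value. There are $Q=2^bd\ge N/6$ classes.

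If $\Phi_t$ depends only on the class, it follows that $g_t(x)=\max\Phi_t-\Phi_t(x)$. In the *base instance*, one class has value $1/2$ and the other $Q-1$ classes have value 0.

**Part (a).** Take $k=\lfloor\Upsilon/2\rfloor$ blocks of $n=\lfloor T/k\rfloor\ge128N$ iterations. Each block contains $\lfloor n/w\rfloor$ disjoint windows of length $w=\lceil\sqrt{Qn}\rceil\le n$. A *cell* is a pair consisting of a window and a class of base value 0. The number of cells in a block is
$$V=(Q-1)\lfloor n/w\rfloor\ge\sqrt{Qn}/8\ge2.$$
Independently in each block, choose a uniform cell and raise the value of its class to 1 during its window. This creates at most $\Upsilon$ breakpoints.

Fix a block, and condition on the planner's randomness and on the earlier blocks. Consider the reference run in which no cell of this block is raised. The true run agrees with it until the raised cell is visited. There are two cases.

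- The reference run visits at most $V/2$ cells. With probability at least $1/2$, the raised cell is never visited. The regret in its window is then at least $w/2$.
- The reference run visits more than $V/2$ cells. With probability at least $1/2$, the raised cell is not among the first $\lfloor V/2\rfloor$ distinct cells that it visits. The true run then visits each of these cells, at a cost of at least $1/2$ each.

The expected regret in the block is thus at least
$$\min\{w/4,\ V/12\}\ge\sqrt{Qn}/96.$$
Since $Q\ge N/6$, $k\ge\Upsilon/3$ and $kn\ge T/2$, the total is at least $\sqrt{N\Upsilon T}/576$. Some fixed choice of the cells attains this average.

**Part (b).** On the base instance, the expected number $\nu_T$ of rollouts of value 0 up to time $T$ is $o(\sqrt T)$. Take $k=\lceil2\nu_T\rceil+1$ disjoint windows of length $w=\lfloor T/k\rfloor=\omega(\sqrt T)$. Raise a fixed class of base value 0 to value 1 during a uniformly chosen window.

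The run on the base instance visits this cell with probability at most $\nu_T/k\le1/2$. If it does not, the true run does not either, and its regret is at least $w/2$. So some window gives expected regret at least $w/4=\omega(\sqrt T)$. ∎
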